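# Primal-Dual AcceleGrad Is Not Universal Without Its Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-Dual AcceleGrad is analyzed with a projection onto a bounded dual set, but it is run without one. We determine the cost of this omission when the dual gradient is Hölder continuous with exponent $\nu\in(0,1)$. With the projection and a step-size scale matched to the set, the method has the optimal rate $T^{-(1+3\nu)/2}$ up to logarithms. Without it, for every fixed choice of its parameters, the dimension-free worst case of the dual residual, primal residual and feasibility gap after $T$ iterations is
$$T^{-\max\{(1+\nu)/2,\;3\nu-1\}+o(1)}.$$
This is polynomially suboptimal for every $\nu\in(0,1)$, and it is the non-accelerated rate for $\nu\le3/5$. For the smallest dual residual or feasibility gap among the first $T$ iterations, the exact exponent is $\max\{(1+\nu)/2,\,(2+6\nu)/(7-3\nu)\}$, which is also suboptimal. The hard instances depend on $T$, and their dimension grows with it.

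## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad \mathbf Ax-b\in\mathcal K,\tag{P}$$
with $f$ proper, closed and convex, and with $\mathcal X$ and $\mathcal K\subseteq\mathbb R^n$ convex and compact. Prakhya, Wang and Yurtsever [1] solve (P) by running AcceleGrad [3] on the dual and averaging the outputs of a Fenchel-type oracle. Their method attains $\widetilde{\mathcal O}(T^{-1/2})$ on nonsmooth duals and $\mathcal O(T^{-2})$ on smooth ones, without being told which case holds.

The analysis in [1] projects one dual sequence onto a compact set that contains a dual solution. Such a set is rarely known. The authors regard it as a tool for the proof and drop the projection in their implementation. For a universal method, the standard benchmark is the whole range between the two regimes: when the gradient is $\nu$-Hölder, the optimal rate is $T^{-(1+3\nu)/2}$, and non-accelerated methods achieve $T^{-(1+\nu)/2}$ [8, 10].

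This leads to the following question:

> *How much of the adaptivity of Primal-Dual AcceleGrad survives when its projection is removed?*

We answer it with matching upper and lower bounds on the dimension-free rate exponent, for every $\nu\in(0,1)$ and all fixed parameter values. The table lists the exponent $p$ in the rate $T^{-p}$ of the dual residual and the feasibility gap.

| | Exponent | $\nu=\frac13$ | $\nu=\frac12$ | $\nu=\frac35$ |
|---|---|---|---|---|
| With projection (Proposition 2) | $\frac{1+3\nu}2$ | $1$ | $5/4$ | $7/5$ |
| No projection, output (Theorem 3) | $\max\{\frac{1+\nu}2,\,3\nu-1\}$ | $2/3$ | $3/4$ | $4/5$ |
| No projection, best iterate (Theorem 4) | $\max\{\frac{1+\nu}2,\,\frac{2+6\nu}{7-3\nu}\}$ | $2/3$ | $10/11$ | $14/13$ |

The loss is polynomial in $T$, and it persists when the parameters are tuned to the true distance and Hölder constant. All three exponents tend to $1/2$ as $\nu\to0$ and to $2$ as $\nu\to1$. The gap therefore closes at exactly the two regimes considered in [1].

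**Related works.** AdaGrad step-sizes [2] were combined with acceleration in AcceleGrad [3] and in later methods [4, 5], all analyzed on bounded sets. Wang and Yurtsever [6] prove the rate $\widetilde{\mathcal O}(T^{-(1+3\nu)/2})$ for a related method, assuming bounded iterates and a scale proportional to that bound. Line-search methods adapt to $\nu$ without a bounded set, but use objective values and a target accuracy [8, 9]. The closest work without projection is by Liu et al. [7]. For smooth objectives, they prove an asymptotic accelerated rate for the usual step-size and explicit accelerated rates for modified ones. Our upper bound uses their idea of weighting the potential by the current step-size. Logarithmic bounds on the drift of unprojected AdaGrad appear in [11].

On the negative side, Bojovic, Salzo and Pontil [12] show that AdaGrad does not adapt to Hölder smoothness on composite problems. Their example needs a gradient that does not vanish at the solution, which cannot occur for our unconstrained dual. Last-iterate lower bounds for nonsmooth problems are given in [13, 14]. We know of no earlier result showing that an accelerated AdaGrad method misses the Hölder rate on unconstrained problems with exact gradients.

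We borrow three further ideas. Gradients that point in fresh coordinates are classical in lower bounds [15]. Prescribing a trajectory and then fitting a function to it comes from performance estimation [16]. Tao et al. [17] showed that Nesterov's extrapolation controls the last iterate without smoothness, and Lemma 7 is in that spirit.

## 2 Algorithms and Main Results

The dual of (P), in minimization form, has objective
$$g(\lambda)=\max_{x\in\mathcal X}\{-\langle\lambda,\mathbf Ax\rangle-f(x)\}+\langle\lambda,b\rangle+\max_{r\in\mathcal K}\langle\lambda,r\rangle .$$
Let $x^*(\lambda)$ and $r^*(\lambda)$ be maximizers, so that $-\mathbf Ax^*(\lambda)+b+r^*(\lambda)\in\partial g(\lambda)$. Norms are Euclidean and $\mathbb B$ is the unit ball.

**Definition 1.** For $\nu\in(0,1)$ and $L,R>0$, the class $\mathcal P(\nu,L,R)$ contains the feasible instances of (P), in any dimension, that satisfy strong duality $f_\star=-g_\star$, have a dual solution with $\|\lambda_\star\|\le R$, and have a differentiable dual with
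$$\|\nabla g(\lambda)-\nabla g(\lambda')\|\le L\|\lambda-\lambda'\|^\nu\qquad\text{for all }\lambda,\lambda'.$$

Such duals arise from equality constraints when $f$ is uniformly convex of degree $1+1/\nu$ [8, 9]. The method of [1], started at the origin, is as follows.

> **Algorithm 1 (Primal-Dual AcceleGrad).** Input: a closed convex set $\mathcal D\ni0$, a scale $\eta>0$ and an offset $\delta>0$. Set $z_0=\hat\lambda_0=0$, $\alpha_{-1}=0$ and $S_{-1}=\delta$. For $t=0,1,\dots$:
>
> 1. $\alpha_t=\big(1+\sqrt{1+4\alpha_{t-1}^2}\big)/2$ and $\lambda_t=\alpha_t^{-1}z_t+(1-\alpha_t^{-1})\hat\lambda_t$.
> 2. $x_t^*=x^*(\lambda_t)$ and $g_t=-\mathbf Ax_t^*+b+r^*(\lambda_t)$.
> 3. $S_t=S_{t-1}+\alpha_t^2\|g_t\|^2$ and $\eta_t=\eta/\sqrt{S_t}$.
> 4. $z_{t+1}=\operatorname{proj}_{\mathcal D}(z_t-\alpha_t\eta_tg_t)$ and $\hat\lambda_{t+1}=\lambda_t-\eta_tg_t$.
>
> Output after $T$ iterations: $\hat\lambda_T$ and $\bar x_T=A_T^{-1}\sum_{t<T}\alpha_tx_t^*$, where $A_T=\sum_{t<T}\alpha_t$.

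The *three errors at time $T$* are the dual residual $g(\hat\lambda_T)-g_\star$, the primal residual $|f(\bar x_T)-f_\star|$, and the feasibility gap $\operatorname{dist}(\mathbf A\bar x_T-b,\mathcal K)$. In all statements, $\nu,L,R,\eta,\delta$ are fixed and $T\to\infty$. Hidden constants may depend on these five numbers, but not on the instance or its dimension.

### 2.1 With the Projection

The baseline is a short extension of the analysis in [1], analogous to [6].

**Proposition 2.** Let $\mathcal D=2R\mathbb B$, with diameter $D=4R$, and let $\eta>\sqrt2D$. On $\mathcal P(\nu,L,R)$, the three errors at time $T$ are $\widetilde{\mathcal O}(T^{-(1+3\nu)/2})$.

### 2.2 Without the Projection

**Theorem 3 (Output).** Let $\nu\in(0,1)$, $L,R,\eta,\delta>0$ and $\mathcal D=\mathbb R^n$. The supremum over $\mathcal P(\nu,L,R)$ of each of the three errors at time $T$ equals $T^{-p_{\rm out}+o(1)}$, where
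$$p_{\rm out}=\max\Big\{\frac{1+\nu}2,\;3\nu-1\Big\}.$$

Stopping at the best iteration, or changing the averaging weights, does not restore the optimal rate.

**Theorem 4 (Best iterate).** Under the same assumptions, the suprema over $\mathcal P(\nu,L,R)$ of
$$\min_{1\le t\le T}\big(g(\hat\lambda_t)-g_\star\big)\qquad\text{and}\qquad\min_{1\le t\le T}\operatorname{dist}(\mathbf A\bar x_t-b,\mathcal K)$$
both equal $T^{-p_{\rm best}+o(1)}$, where
$$p_{\rm best}=\max\Big\{\frac{1+\nu}2,\;\frac{2+6\nu}{7-3\nu}\Big\}.$$
The lower bounds remain valid when the minima are taken over all convex combinations of the dual iterates, respectively of the oracle outputs, from the first $T$ iterations.

Thus the output has an accelerated exponent exactly when $\nu>3/5$, and the best iterate has one exactly when $\nu>1/3$.

## 3 Hard Instances

This section describes the mechanism informally. The proofs are in Appendix A.

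Take $\eta=1$. Up to logarithms, the errors at time $T$ are at most $\sqrt{S_T}/T^2$. When the steps of $z_t$ are short, $\log S_T$ is essentially the sum of their squared lengths. The hard instances enlarge this sum in three phases.

**Kicks.** Each gradient points in a fresh coordinate. The steps are orthogonal, so $\log S_t$ and $\|z_t\|^2$ grow by the same amount. Hölder continuity permits this until $S_t\approx t^{3(1-\nu)}$. That value would still give the optimal rate, but the iterate has now drifted a distance of order $\sqrt{\log t}$.

**Slope.** A very shallow linear term pulls the iterate back. This converts the distance into momentum and barely changes $S_t$.

**Brake.** The iterate slides along the boundary of a convex set that keeps turning into new directions. Almost all of the squared momentum is converted into squared step lengths. The gradient now changes slowly, so Hölder continuity permits $S_t$ to grow as far as $t^{3-\nu}$.

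The drift is thus charged to the accumulator twice, and $S_T$ reaches $\min\{T^{6(1-\nu)},T^{3-\nu}\}$. This gives Theorem 3. For Theorem 4 we release the stored distance in several stages, which keeps the step-size small throughout the run. A projection prevents the drift.

## 4 Conclusion

The projection in Primal-Dual AcceleGrad changes the worst-case rate exponent at every Hölder smoothness strictly between the nonsmooth and smooth regimes. No fixed choice of scale and offset compensates for its removal.

Our bounds concern this algorithm, are asymptotic, and leave a factor $T^{o(1)}$ undetermined. They do not conflict with the good performance reported in [1] on particular problems. The rate in fixed dimension remains open.

## Appendix A. Supplementary Analysis

### A.1 Proofs of Preliminary Results

The weights satisfy $A_t=\alpha_{t-1}^2$, $(t+2)/2\le\alpha_t\le t+1$ and $0<\alpha_{t+1}-\alpha_t\le1$.

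Except in the proof of Proposition 2, we take $\mathcal D=\mathbb R^n$. The run with parameters $(\eta,\delta)$ on $\lambda\mapsto c\,g(\lambda/\eta)$ is $\eta$ times the run with parameters $(1,\delta\eta^2/c^2)$ on $g$. We may therefore assume $\eta=1$. For the lower bounds it also suffices to treat a single constant $L$, provided that $\delta$ and $R$ are arbitrary.

Write $d_t=z_{t+1}-z_t=-\alpha_t\eta_tg_t$. Then
$$\|d_t\|^2=1-\frac{S_{t-1}}{S_t}<1,\qquad\sum_{s\le t}\|d_s\|^2\le\log\frac{S_t}\delta.\tag{1}$$
Define $\kappa_i(t)=1-A_i/A_{t+1}$ for $i<t$, and $\kappa_i(t)=0$ otherwise. Define the *momentum* $m_t=\sum_{i<t}A_id_i$, and put $\omega_t=1/(A_t\alpha_t)$ for $t\ge1$.

**Lemma 5 (Iterates).** For $t\ge0$,
$$\lambda_t=\sum_i\kappa_i(t)d_i,\qquad\lambda_{t+1}-\lambda_t=\frac{d_t}{\alpha_t}+\omega_{t+1}m_{t+1}.\tag{2}$$
For $t\ge1$, we have $\lambda_t=\hat\lambda_t+\frac{\alpha_{t-1}-1}{\alpha_t}(\hat\lambda_t-\hat\lambda_{t-1})$.

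*Proof.* The updates read
$$A_{t+1}\lambda_t=A_t\hat\lambda_t+\alpha_tz_t,\qquad A_{t+1}\hat\lambda_{t+1}=A_t\hat\lambda_t+\alpha_tz_{t+1}.$$
The second gives $A_t\hat\lambda_t=\sum_{i<t}(A_t-A_i)d_i$ and $z_t-\hat\lambda_t=(\alpha_{t-1}-1)(\hat\lambda_t-\hat\lambda_{t-1})$. Substituting these into the first gives both formulas for $\lambda_t$. The increment follows from $1-A_t/A_{t+1}=1/\alpha_t$ and $1/A_{t+1}-1/A_{t+2}=\omega_{t+1}$. ∎

Call a convex function *$L$-regular* if its gradient is $\nu$-Hölder with constant $L$.

**Lemma 6 (Regular functions).**

(a) If $g$ is $L$-regular, then
$$\tfrac{\nu}{1+\nu}L^{-1/\nu}\|\nabla g(u)-\nabla g(u')\|^{1+1/\nu}\le g(u)-g(u')-\langle\nabla g(u'),u-u'\rangle\le\tfrac L{1+\nu}\|u-u'\|^{1+\nu}.$$

(b) For a nonempty closed convex set $C$, the function $\Phi_C=\operatorname{dist}(\cdot,C)^{1+\nu}/(1+\nu)$ is $3$-regular. Its gradient at $u$ is $\|r\|^{\nu-1}r$, where $r=u-\operatorname{proj}_C(u)$, and is zero on $C$.

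(c) Let $g$ be $L$-regular, and let $U$ be a bounded set containing a minimizer of norm at most $R$. There is an instance in $\mathcal P(\nu,2L,R)$, with $\mathbf A=I$, $b=0$ and $\mathcal K=\{0\}$, whose dual has the same values and gradients as $g$ on $U$.

*Proof.* (a) The upper bound follows by integration. For the lower bound, apply the upper bound at $u$ to the function $g-\langle\nabla g(u'),\cdot\rangle$, which is minimized at $u'$, and optimize the step.

(b) The gradient formula is standard, and $u\mapsto r$ is nonexpansive. For $\|r\|\ge\|r'\|>0$, the two gradients differ by at most
$$\|r\|^\nu-\|r'\|^\nu+\|r'\|^\nu\min\{2,\|r-r'\|/\|r'\|\}\le3\|r-r'\|^\nu .$$

(c) Take $f(x)=g^*(-x)$, and let $\mathcal X$ be a centered ball of radius larger than $\sup_U\|\nabla g\|$. The dual is $\max_{q\in\mathcal X}\{\langle\lambda,q\rangle-g^*(q)\}$. On $U$ the maximum is attained at $q=\nabla g(\lambda)$. Also $f_\star=g^*(0)=-\min g$.

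Let $q,q'$ be maximizers at arbitrary points $\lambda,\lambda'$. The subdifferential sum rule gives $q=\nabla g(u)$ with $\lambda-u$ normal to $\mathcal X$ at $q$, and likewise for $q'$. By (a),
$$\langle q-q',\lambda-\lambda'\rangle\ge\langle q-q',u-u'\rangle\ge\tfrac{2\nu}{1+\nu}L^{-1/\nu}\|q-q'\|^{1+1/\nu}.$$
Hence the maximizer is unique, and it is Hölder with constant at most $\nu^{-\nu}L\le2L$. ∎

### A.2 Analysis of the Upper Bounds

With or without the projection, $\|\lambda_t\|\le\eta t$. Hence $\|g_t\|\le L(R+\eta t)^\nu$ and $\log S_t=\mathcal O(\log(t+2))$.

Put $\bar g_T=A_T^{-1}\sum_{t<T}\alpha_tg_t$. The feasibility gap is at most $\|\bar g_T\|$, and the definition of $g(\lambda_\star)$ gives
$$f(\bar x_T)-f_\star\ge\langle\bar g_T,\lambda_\star\rangle.\tag{3}$$

**Proof of Proposition 2.** We use the accelerated recovery proposition of [1, Appendix A.3]. If $0\in\mathcal D$ and $\lambda_\star+R\mathbb B\subseteq\mathcal D$, it bounds $g(\hat\lambda_T)-g_\star$, $f(\bar x_T)-f_\star$ and $R\operatorname{dist}(\mathbf A\bar x_T-b,\mathcal K)$ by
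$$\frac1{A_T}\Big(\frac{D^2}{2\eta_{T-1}}+\sum_{t<T}\alpha_t^2\Delta_t\Big),\qquad\Delta_t=g(\hat\lambda_{t+1})-g(\lambda_t)+\frac{\eta_t}2\|g_t\|^2.$$
By Lemma 6(a),
$$\alpha_t^2\Delta_t\le L\alpha_t^{1-\nu}(\alpha_t\eta_t\|g_t\|)^{1+\nu}-\tfrac12\eta_t(S_t-S_{t-1}).$$
The negative terms sum to at most $-\frac\eta2(\sqrt{S_{T-1}}-\sqrt\delta)$. Since $\eta>D$, this cancels $D^2/(2\eta_{T-1})$ up to a constant. By Hölder's inequality, the positive terms sum to at most
$$LT^{3(1-\nu)/2}\big(\eta^2\log(S_{T-1}/\delta)\big)^{(1+\nu)/2}.$$
Finally, $f(\bar x_T)-f_\star\ge-R\operatorname{dist}(\mathbf A\bar x_T-b,\mathcal K)$ by duality. ∎

We return to $\mathcal D=\mathbb R^n$ and $\eta=1$. Define
$$F_t=g(\lambda_t)-g_\star,\qquad\hat F_t=g(\hat\lambda_t)-g_\star,\qquad E_t=\eta_tA_t\hat F_t+\tfrac12\|z_t-\lambda_\star\|^2 .$$
The constant $\frac12$ in the next lemma determines the final exponent.

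**Lemma 7 (Potential growth and recovery).** We have
$$E_t\le\tfrac12\log S_{t-1}+\mathcal O\big(\sqrt{\log(t+2)}\big).$$
Moreover, $\|\bar g_T\|$ and the three errors at time $T$ are $\mathcal O(\sqrt{S_T}\log(T+2)/T^2)$.

*Proof.* Let $P_t=\alpha_t\eta_t(\langle g_t,\lambda_t-\lambda_\star\rangle-F_t)\ge0$. Since $\alpha_t(z_t-\lambda_t)=A_t(\lambda_t-\hat\lambda_t)$, convexity gives
$$P_t+\eta_t(\alpha_t^2F_t-A_t\hat F_t)\le\alpha_t\eta_t\langle g_t,z_t-\lambda_\star\rangle=\tfrac12\|z_t-\lambda_\star\|^2-\tfrac12\|z_{t+1}-\lambda_\star\|^2+\tfrac12\|d_t\|^2.\tag{4}$$
For $t\ge1$, Lemma 5 and convexity give $F_t\ge\hat F_t+\frac{\alpha_{t-1}-1}{\alpha_t}(\hat F_t-\hat F_{t-1})$. Equivalently,
$$\alpha_t^2F_t-A_t\hat F_t\ge\frac{\alpha_t}{\alpha_{t-1}}\big(A_t\hat F_t-A_{t-1}\hat F_{t-1}\big).$$
The sequence $\eta_t\alpha_t/\alpha_{t-1}=\eta_t(1-1/\alpha_t)^{-1/2}$ is nonincreasing and at least $\eta_t$. Summing (4) and using $A_0=0$ and (1), we obtain
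$$\eta_tA_t\hat F_t+\tfrac12\|z_{t+1}-\lambda_\star\|^2+\sum_{s\le t}P_s\le\tfrac12\big(R^2+1+\log(S_{t-1}/\delta)\big)=:B_t .$$
Since $B_t=\mathcal O(\log(t+2))$ and $\|d_t\|<1$, this proves the bounds on $E_t$ and on the dual residual.

Summation by parts in $A_T\bar g_T=-\sum_{t<T}(z_{t+1}-z_t)/\eta_t$ gives $A_T\|\bar g_T\|\le2\sqrt{2B_T}/\eta_T$. Finally,
$$f(x_t^*)-f_\star=\langle g_t,\lambda_t\rangle-F_t=\langle g_t,\lambda_\star\rangle+P_t/(\alpha_t\eta_t).$$
Jensen's inequality yields $f(\bar x_T)-f_\star\le R\|\bar g_T\|+B_T/(\eta_TA_T)$, and (3) bounds the other side. ∎

**Proof of the upper bounds in Theorems 3 and 4.** By (4), $\eta_t\alpha_t^2F_t\le E_t+\frac12$. Lemmas 6(a) and 7 then give
$$\eta_t\alpha_t^2\|g_t\|^{1+1/\nu}=\mathcal O(\log(t+2)).\tag{5}$$
Summing the resulting bounds on $\alpha_t^2\|g_t\|^2$ gives
$$S_T\le\delta+\widetilde{\mathcal O}\big(T^{(3-\nu)/(1+\nu)}\big)\,S_T^{\nu/(1+\nu)}.$$
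Thus $S_T=\widetilde{\mathcal O}(T^{3-\nu})$, and the three errors are $\widetilde{\mathcal O}(T^{-(1+\nu)/2})$.

For the other two exponents, fix a small $\epsilon>0$. Lemma 6(a) gives $\hat F_{t+1}\le F_t-\eta_t\|g_t\|^2+L(\eta_t\|g_t\|)^{1+\nu}$. Combining this with (4), $\eta_{t+1}\le\eta_t$ and Young's inequality,
$$E_{t+1}-E_t\le-\tfrac12\|d_t\|^2+L\eta_t\alpha_t^{1-\nu}\|d_t\|^{1+\nu}\le-\tfrac{1-\epsilon}2\|d_t\|^2+C_\epsilon\alpha_t^2\eta_t^{2/(1-\nu)}.\tag{6}$$

Call $t\ge1$ *slow* if $S_t>t^{(3+\epsilon)(1-\nu)}$. At slow times the last term of (6) is $\mathcal O(t^{-1-\epsilon})$, which is summable. Also, (5) gives
$$\|d_t\|^{1+1/\nu}=\mathcal O(\log(t+2))\,(\alpha_t^{1-\nu}\eta_t)^{1/\nu}.$$
So there is a constant $t_\epsilon\ge1$ such that $\|d_t\|^2\le\epsilon$ at all slow times $t>t_\epsilon$. At these times, (1) gives $\|d_t\|^2\ge(1-\epsilon)\log(S_t/S_{t-1})$.

Let $t_\star$ be the last time in $[t_\epsilon,T]$ that is not slow, or $t_\epsilon$ if there is none. Then $S_{t_\star}=\mathcal O\big(t_\star^{(3+\epsilon)(1-\nu)}\big)$. Summing (6) over $t_\star<t\le T$ and applying Lemma 7,
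$$\tfrac{(1-\epsilon)^2}2\log\frac{S_T}{S_{t_\star}}\le E_{t_\star+1}+\mathcal O(1)\le\tfrac12\log S_{t_\star}+\mathcal O(\sqrt{\log T}).$$
Hence $S_T\le t_\star^{6(1-\nu)}T^{\mathcal O(\epsilon)}$ for large $T$. By Lemma 7, the errors at times $T$ and $t_\star$ are respectively at most
$$t_\star^{3(1-\nu)}T^{-2+\mathcal O(\epsilon)}\qquad\text{and}\qquad t_\star^{-(1+3\nu)/2}T^{\mathcal O(\epsilon)}.$$
The first bound is at most $T^{1-3\nu+\mathcal O(\epsilon)}$. The smaller of the two is at most $T^{-(2+6\nu)/(7-3\nu)+\mathcal O(\epsilon)}$, as one sees by comparing $t_\star$ with $T^{4/(7-3\nu)}$. Let $\epsilon\to0$. ∎

### A.3 Analysis of the Lower Bounds

In this subsection all objects depend on a real parameter $N\to\infty$. Asymptotic notation refers to this limit and is uniform in the time indices.

The first lemma constructs the brake. The kernel $\operatorname{sech}(\theta-\theta')$ is positive definite, because the Fourier transform of $\operatorname{sech}$ is positive. The vectors $M_j$ below therefore exist.

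**Lemma 8 (Brake).** Fix $a\in(1,2]$. Let $\mu>0$ and $1/t_0\le\Lambda=o(1)$. For $t_0\le j\le T$, let $h_j,\eta_j>0$ satisfy
$$h_j^2\le\Lambda,\qquad h_{j+1}/h_j=1+\mathcal O(\Lambda),\qquad\eta_{j+1}/\eta_j=1+\mathcal O(\Lambda).$$
Put $\theta_j=\sum_{t_0\le i<j}h_i$ and $\mu_j=\mu\exp(-\frac a2\sum_{t_0\le i<j}h_i^2)$. Take vectors $M_{t_0},\dots,M_{T+1}$ with
$$\langle M_i,M_j\rangle=\mu_i\mu_j\operatorname{sech}(\theta_i-\theta_j),\tag{7}$$
and write $\Delta M_j=M_{j+1}-M_j$. Suppose that points $u_0,\dots,u_T$ satisfy
$$u_{j+1}-u_j=\omega_j\Delta M_j+\omega_{j+1}M_{j+1}\quad(j\ge t_0),\qquad u_{t_0}-u_s=\varrho_s\omega_{t_0}M_{t_0}\ \text{ with }\varrho_s\ge1\quad(s<t_0).$$
Let $q_j=-\omega_j\Delta M_j/\eta_j$ and $\gamma_j=\|q_j\|^{1/\nu-1}/\eta_j$ for $j\ge t_0$, and let $q_j=0$ for $j<t_0$.

If $\gamma_{t_0}=o(1)$ and $\Lambda\max_j\gamma_j=o(1)$, then for large $N$ there is a polytope $C$ with $\nabla\Phi_C(u_j)=q_j$ for all $j\le T$.

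*Proof.* Put $\pi_j=u_j-\|q_j\|^{1/\nu-1}q_j$ and $C=\operatorname{conv}\{\pi_0,\dots,\pi_T\}$. By Lemma 6(b), we need $\operatorname{proj}_C(u_t)=\pi_t$ for all $t$. This is trivial for $t<t_0$. For $t\ge t_0$ it means
$$\langle\Delta M_t,\pi_s-\pi_t\rangle\ge0\quad\text{for all }s.\tag{8}$$

From (7),
$$\|\Delta M_j\|^2=(1+\mathcal O(h_j^2))\,\mu_j^2h_j^2=\frac{1+o(1)}a\,(\mu_j^2-\mu_{j+1}^2).\tag{9}$$
Thus $\gamma_{j+1}/\gamma_j=1+\mathcal O(\Lambda)$. Since $\pi_j=u_j+\gamma_j\omega_j\Delta M_j$ and $\omega_j/\omega_{j+1}=1+\mathcal O(\Lambda)$, we get for $t_0\le j<T$
$$\frac{\pi_{j+1}-\pi_j}{\omega_{j+1}}=M_{j+1}+(1+o(1))\Delta M_j+\gamma_{j+1}(\Delta M_{j+1}-\Delta M_j).\tag{10}$$

Fix $t\ge t_0$. By (7), $\langle\Delta M_t,M_i\rangle=\mu_th_t\mu_i\psi(\theta_i-\theta_t)$, where
$$\psi(\theta)=h_t^{-1}\big(e^{-ah_t^2/2}\operatorname{sech}(\theta-h_t)-\operatorname{sech}\theta\big).$$
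Write $\tau=\tanh\theta$. The first three derivatives of $\operatorname{sech}$ equal $\operatorname{sech}\theta$ times $-\tau$, $2\tau^2-1$ and $5\tau-6\tau^3$, and the fourth is $\mathcal O(\operatorname{sech}\theta)$. Taylor's theorem gives
$$\frac{\psi}{\operatorname{sech}\theta}=\tau-\frac{1+a}2h_t+h_t\tau^2+\mathcal O(h_t^2),\qquad\frac{\psi'}{\operatorname{sech}\theta}=1-2\tau^2+\mathcal O(h_t),$$
$$\frac{\psi''}{\operatorname{sech}\theta}=\mathcal O(|\tau|+h_t),\qquad\frac{\psi'''}{\operatorname{sech}\theta}=\mathcal O(1).$$

Now take $\theta=\theta_{j+1}-\theta_t$. After division by $\mu_th_t\mu_{j+1}$, the inner products of $\Delta M_t$ with $M_j$, $M_{j+1}$ and $M_{j+2}$ are
$$e^{ah_j^2/2}\psi(\theta-h_j),\qquad\psi(\theta),\qquad e^{-ah_{j+1}^2/2}\psi(\theta+h_{j+1}).$$
Their first difference is $h_j\psi'(\theta)+\mathcal O(h_j^2\operatorname{sech}\theta)$. Their second difference is
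$$(h_{j+1}-h_j)\psi'+\mathcal O\big(h_j^2(|\psi|+|\psi''|)+h_j^3\operatorname{sech}\theta\big)=\mathcal O\big(\Lambda(|\tau|+h_t+h_j)\operatorname{sech}\theta\big).$$
By (10) and $\Lambda\gamma_{j+1}=o(1)$, the number $\langle\Delta M_t,\pi_{j+1}-\pi_j\rangle$ is a positive multiple of
$$\tau-\tfrac{1+a}2h_t+h_j+o(|\tau|+h_t+h_j).$$

We also have $h_j-h_t=o(|\tau|+h_t)$. This is clear if $|\theta|\ge1$. Otherwise, summing the increments of $h$ between $j$ and $t$ gives $|h_j-h_t|=\mathcal O(\Lambda(|\theta|+h_t))$. The last display therefore equals
$$\tau-\tfrac{a-1}2h_t+o(|\tau|+h_t).$$
For $j\ge t$ we have $\theta\ge h_t$, so this is positive because $a\le2$. For $j<t$ we have $\theta\le0$, so it is negative because $a>1$. This proves (8) for $s\ge t_0$.

For $s<t_0$, we have $\pi_{t_0}-\pi_s=\omega_{t_0}(\varrho_sM_{t_0}+\gamma_{t_0}\Delta M_{t_0})$. Take $\theta=-\theta_t\le0$. The inner product of this vector with $\Delta M_t$ is a positive multiple of
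$$\varrho_s\psi(\theta)+o(h_{t_0}\operatorname{sech}\theta).$$
Here $\psi(\theta)\le-\frac12(|\tau|+h_t)\operatorname{sech}\theta$. Moreover $h_{t_0}=\mathcal O(|\tau|+h_t)$, since either $t=t_0$ or $|\theta|\ge h_{t_0}$. The inner product is therefore negative, which completes the proof of (8). ∎

We now fix the parameters of the construction. Choose $w\in(\frac{1+3\nu}2,2)$, $a\in(1,2]$ and an integer $K\ge1$. Put
$$\sigma_k=(2-w)\Big(1+\frac{k-1}{aK}\Big),\qquad\sigma=\sigma_{K+1}=(2-w)\Big(1+\frac1a\Big),$$
and assume
$$\sigma_{k+1}<\frac{3-\nu}4(w+\sigma_k)\qquad(k=1,\dots,K).\tag{11}$$
Let $\varepsilon>0$ be sufficiently small in terms of $\nu,w,a,K$. Set
$$\zeta=N^{-\varepsilon},\qquad G_k=N^{-w}\zeta^{2k},\qquad W_t=\sum_{j<t}\alpha_j\eta_j.$$
We reserve one coordinate, the *probe*, in which the gradients are prescribed numbers $\varphi_t$.

**Proposition 9 (Inflating the accumulator).** Let $T$ be an integer with
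$$N^{(w+\sigma_K)/2+(K+1/10)\varepsilon}\le T\le N^{(w+\sigma)/2},$$
and put $H=\zeta^{1/4}N^\sigma/T^2$. Suppose that $|\varphi_t|\le H$ for all $t\le T$, and $|\varphi_t|\le G_K$ for $t<T/2$.

For large $N$ there is a $7K$-regular function $g^\circ$, with a minimizer of norm $\mathcal O(\sqrt{\zeta\log N})$, such that the run with gradients $(\nabla g^\circ,\varphi_t)$ has the following properties:

1. $G_KW_T=\mathcal O(1)$.
2. $G_K\eta_{t_K-1}A_{t_K}\to2$ for some $t_K=N^{(w+\sigma_K)/2+K\varepsilon+o(1)}$.
3. $\eta_t=N^{-\sigma+o(1)}$ for $2t_K\le t\le T$.

*Proof.* We first record two facts. Since $\eta_t$ is nonincreasing, $W_t/A_t$ is nonincreasing and at least $\eta_{t-1}$. In particular, $W_{2t}\le16W_t$. Also, the identity $A_t^2=\sum_{j<t}(2\alpha_jA_j+\alpha_j^2)$ and Chebyshev's sum inequality give
$$\sum_{j<t}\alpha_jA_j=\big(\tfrac12-\mathcal O(1/t)\big)A_t^2\le\tfrac12A_t^2,\qquad\tfrac12W_t\le\sum_{j<t}\alpha_j\eta_j\kappa_j(t)\le W_t.\tag{12}$$

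**Step 1: The trajectory.** Apart from the probe, the space consists of $K$ orthogonal blocks. We describe block $k$ and mostly omit its index.

Let $I$ be the set of integers $i\in[N^{w/2},N]$ with $i\equiv k\pmod K$. The block has orthonormal vectors $e_i$ for $i\in I\cup\{0\}$, and $T+2$ further dimensions. Put
$$\beta_i=\frac2{\sqrt i},\qquad\rho^2=\sum_{i\in I}\beta_i^2=\frac{2\sigma_1}K\log N+\mathcal O(1),$$
$$v=\sqrt\zeta\,\rho\,e_0+\sum_{i\in I}\beta_ie_i,\qquad e=-\frac v{\|v\|}.$$

The block receives three kinds of contribution.

- *Kicks.* At each time $i\in I$, the vector $\beta_ie_i$ is added to $d_i$.
- *Slope.* The vector $G_kv$ is added to $g_t$ for $t<t_k-1$. Here $t_k-1$ is the first time $t$ at which $y_t:=G_k\sum_{j<t}\alpha_j\eta_j\kappa_j(t)$ is at least $1-\zeta/2$.
- *Brake.* For $j\ge t_k$, the vector $\Delta M_j/A_j$ is added to $d_j$. The $M_j$ are given by (7) with $t_0=t_k$, $\mu=\langle e,m_{t_k}\rangle$, $M_{t_k}=\mu e$ and
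$$h_j=\frac1{\zeta^2\sqrt{t_k}}\exp\Big(-\frac{|j-t_k-n_k|}{\zeta^3t_k}\Big),\qquad n_k=\lceil\zeta^2t_k\rceil .$$
They lie in the span $\mathcal V$ of $e$ and the further dimensions.

Let $c_t$ be the sum of the kick and brake contributions to $d_t$. Let $g_t^{\rm s}$ be the sum of the slope and probe contributions to $g_t$. The induction in Step 3 shows that $\|c_t\|=o(1)$. By the intermediate value theorem, the equation
$$S_t=S_{t-1}+\|\alpha_tg_t^{\rm s}-\sqrt{S_t}\,c_t\|^2$$
then has a solution $S_t\ge S_{t-1}$. Setting $g_t=g_t^{\rm s}-c_t/(\alpha_t\eta_t)$ defines a sequence that obeys the updates of Algorithm 1.

By (2), the component of $\lambda_t$ in the span of the $e_i$ has the form
$$\sum_{i\in I}\beta_i\kappa_i(t)e_i-y_tv.\tag{13}$$
This formula extends the definition of $y_t$ to $t\ge t_k$. With $\bar\kappa_t=\rho^{-2}\sum_{i\in I}\beta_i^2\kappa_i(t)\in[0,1]$, we have
$$\xi_t:=\langle e,\lambda_t\rangle=\|v\|\Big(y_t-\frac{\bar\kappa_t}{1+\zeta}\Big).\tag{14}$$

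**Step 2: The accumulator.** While slope $k$ is on, (12) gives $G_kW_t\le2$. Hence $G_kW_{t+1}=\mathcal O(1)$ for $t\le2t_k$. The contributions of a slope to the steps $d_t$ thus have total length $\mathcal O(\sqrt{\log N})$. Their individual lengths are at most
$$\mathcal O(\sqrt{\log N})\min\{\alpha_tN^{-w},\,1/\alpha_t\},\tag{15}$$
where we used $\eta_t\le\delta^{-1/2}$ and $\eta_t\alpha_t^2\le W_{t+1}$. Their squared lengths therefore sum to $o(1)$.

The same holds for the probe as long as $t\le2t_K$ and $t<T/2$. On this range, (1) yields
$$\log\frac{S_t}{S_{t'}}=(1+o(1))\sum_{t'<j\le t}\|c_j\|^2+o(1).\tag{16}$$

**Step 3: The stages.** Put $T_1=\lfloor N\rfloor+1$ and $T_{k+1}=2t_k$. We prove by induction that slopes $k,\dots,K$ are still on at time $T_k$, and that
$$\eta_{T_k}=N^{-\sigma_k+o(1)},\qquad\iota_k:=G_kW_{T_k}\le\zeta^2N^{o(1)}.\tag{17}$$

Until a slope is switched off, $c_t$ consists only of kicks. So (16) gives
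$$\eta_t=N^{o(1)}\min\{1,N^w/t^2\}\qquad(t\le T_1).\tag{18}$$
It follows that $W_t\le N^{w+o(1)}$ and $y_t=o(1)$ on this range. No slope is switched off by time $T_1$, and (17) holds for $k=1$.

Assume (17) for some $k\le K$. Write $G=G_k$, $\iota=\iota_k$ and $\bar\eta=\eta_{T_k}$. Slope $k$ is the next to be switched off, since $G_k$ is the largest remaining value. Monotonicity of $W_t/A_t$ gives $A_{T_k}/A_t\le\iota/(GW_t)$ for $t\ge T_k$. Therefore
$$\kappa_i(t)\ge1-\frac{\iota}{GW_t}\qquad(i\in I,\ t\ge1),\tag{19}$$
where the bound is trivial for $t\le T_k$.

On $[T_k,t_k)$, only the tails of earlier brakes contribute to $c_t$, and these are negligible by the estimate at the end of their stages. Hence $\eta_t=(1+o(1))\bar\eta$ there. By (12), for $T_k\le t<t_k$,
$$y_t=\big(\tfrac12+o(1)\big)G\bar\eta A_t+o(1),\qquad\text{and}\qquad\frac{\langle e,m_t\rangle}{\|v\|A_t}=y_t+o(1)\ \text{ if }y_t\ge\tfrac12.\tag{20}$$
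Indeed, times before $T_k$ contribute $\mathcal O(\iota)$ to both expressions. The kicks contribute at most $A_{T_k}/A_t\le2\iota$ to the second.

By (2), $y_t$ is nondecreasing up to time $t_k$, with increments $\mathcal O(1/t)$. We conclude that
$$y_{t_k}=1-\tfrac\zeta2+\mathcal O(1/t_k),\qquad G\bar\eta A_{t_k}\to2,\qquad\mu=(1+o(1))\rho A_{t_k}.\tag{21}$$
In particular, $t_k=N^{(w+\sigma_k)/2+k\varepsilon+o(1)}=o(T)$.

Brake $k$ contributes a step of length at most $2\rho h_j=o(1)$ at time $j$. On the *window* $[t_k,t_k+2n_k]$ we have $A_j=(1+o(1))A_{t_k}$ and $\sum_jh_j^2=\Omega(1/\zeta)$. At the end of the window, $\mu_j/\mu$ is therefore smaller than every power of $N$. By (9) and (21), the squared step lengths sum to $(1+o(1))\rho^2/a$ on the window, and to $o(1)$ after it.

Next, $G_{k+1}W_{2t_k}=\mathcal O(\zeta^2)$, so the later slopes are still on at time $T_{k+1}$. By (16),
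$$\eta_{T_{k+1}}=\bar\eta\,N^{-\sigma_1/(aK)+o(1)}=N^{-\sigma_{k+1}+o(1)}.$$
This completes the induction.

After time $2t_K$, the probe contributes steps of length at most $\alpha_t\eta_{2t_K}H=o(1/T)$. So (16) holds up to time $T$, which gives property 3. Property 2 follows from (21). Property 1 follows from
$$W_T\le W_{2t_K}+T^2N^{-\sigma+o(1)}\le\mathcal O(1/G_K)+N^{w+o(1)}.$$

It remains to realize each of the three contributions to block $k$ as the gradient of a regular function along the entire trajectory.

**Step 4: The slope.** We claim that
$$\xi_{t_k-1}-\xi_s\ge\frac{\|v\|}{3t_k}\qquad(s\le t_k-2).\tag{22}$$
If $y_s\ge\frac12$, then (2) and (20) show that every increment of $\xi$ from time $s$ to time $t_k-1$ is at least this large.

If $y_s<\frac12$, then $\xi_s\le\zeta\|v\|/4$. For $y_s\le\zeta/4$ this is immediate from (14). For $y_s>\zeta/4$, (19) gives $\bar\kappa_s=1-o(1)$, so $\xi_s<0$. On the other hand,
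$$\xi_{t_k-1}\ge\|v\|\Big(1-\frac\zeta2-\frac1{1+\zeta}\Big)\ge\frac{\zeta\|v\|}3.$$
This proves (22).

Take the convex function of $\xi$ whose derivative is $-G\|v\|$ up to $\xi_{t_k-1}-\|v\|/(3t_k)$, zero from $\xi_{t_k-1}$ on, and linear in between. It produces the prescribed slope up to time $t_k$.

For later times we need $\xi_s\ge\xi_{t_k-1}$. Write $b_j=\langle e,M_j\rangle=\mu_j\operatorname{sech}\theta_j>0$. Then $b_{j+1}/b_j=1+o(1)$, so by (2),
$$\xi_{j+1}-\xi_j=\omega_j(b_{j+1}-b_j)+\omega_{j+1}b_{j+1}>0\qquad(j\ge t_k).$$

Finally, (11) and $\sigma_k<\sigma_{k+1}$ give $w>\frac{1+\nu}4(w+\sigma_k)>\frac\nu2(w+\sigma_k)$. Thus $G\|v\|\le(\|v\|/(3t_k))^\nu$ for large $N$, and the function is $1$-regular.

**Step 5: The brake.** Apply Lemma 8 to the components $u_t$ of $\lambda_t$ in $\mathcal V$, with $\Lambda=\zeta^{-5}/t_k$.

The block receives no gradient at time $t_k-1$, so $\xi_{t_k}-\xi_{t_k-1}=\omega_{t_k}\mu$. Together with (22) and (2), this gives the required relations for $u_t$. The conditions on $h_j$ hold by construction. For $j\ge t_k$, Steps 2 and 3 give $\|d_j\|^2=\mathcal O(\zeta^{-4}\log N/t_k)=\mathcal O(\Lambda)$. The condition on $\eta_j$ then follows from (1).

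It remains to check the conditions on $\gamma_j$. We have
$$\gamma_j\le(2\rho h_j/\alpha_j)^{1/\nu-1}\,\eta_j^{-1/\nu}.$$
At $j=t_k$ and after the window, $h_j\le e^{-1/\zeta}$. Since $\nu<1$ and $1/\eta_j$ is polynomially bounded, $\gamma_j=o(1)$ at these times. On the window, $\eta_j\ge N^{-\sigma_{k+1}-o(1)}$, so
$$\Lambda\gamma_j\le t_k^{-(3-\nu)/(2\nu)}N^{\sigma_{k+1}/\nu+\mathcal O(\varepsilon)}=N^{\frac1\nu\left(\sigma_{k+1}-\frac{3-\nu}4(w+\sigma_k)\right)+\mathcal O(\varepsilon)}.$$
This is $o(1)$ by (11), for small $\varepsilon$. Lemma 8 now provides a $3$-regular function that produces the brake.

We also need a bound on the motion during braking. We have $\|u_{j+1}-u_j\|\le3\omega_j\mu_j$. These terms sum to $\mathcal O(\zeta^2\rho)$ on the window, and to less than every power of $N$ after it. By (14), (19) and (21),
$$y_s\le1-\zeta/2+o(\zeta)\qquad\text{for all }s\le T.\tag{23}$$

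**Step 6: The kicks.** Put $\ell_i=(\beta_i/(\alpha_i\eta_i))^{1/\nu}$, and use $\Phi_{C'}$ with
$$C'=\{\lambda:\ \langle e_i,\lambda\rangle\ge\langle e_i,\lambda_i\rangle+\ell_i\ \text{ for all }i\in I\}.$$
This function produces exactly the kicks, provided that constraint $i$ holds at all times $s\ne i$. By (13), this means
$$\kappa_i(s)-y_s+y_i\ge\ell_i/\beta_i\qquad(s\ne i).\tag{24}$$
By (18) and $i\le N$,
$$\frac{\ell_i}{\beta_i}\le\frac1i\,N^{-\frac1\nu\left(w-\frac{1+3\nu}2\right)+o(1)}.$$
Since $w>\frac{1+3\nu}2$ and $\varepsilon$ is small, it suffices to show that the left side of (24) is at least $\zeta^{2K}N^{o(1)}/i$. There are three cases.

- If $s<i$, it is at least $y_i-y_{i-1}$. By (2), (12) and (18), this is $\Omega(G\eta_i\,i)=\zeta^{2k}N^{o(1)}/i$.
- If $s>i$ and $GW_s\le\frac12$, we use $\kappa_j(s)-\kappa_j(i)\le\kappa_i(s)$, which holds for every $j$. It gives $y_s-y_i\le\kappa_i(s)GW_s$. The left side is then at least $\kappa_i(s)/2\ge1/(2\alpha_i)$.
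- If $s>i$ and $GW_s>\frac12$, then (19) and (23) show that it is at least $\zeta/2-2\iota-o(\zeta)\ge\zeta/3$.

This proves (24).

**Step 7: The function.** Let $g^\circ$ be the sum of the three functions over all blocks. It is $7K$-regular. By induction on $t$, the algorithm follows the trajectory of Step 1.

The gradient in block $k$ vanishes at time $t_k-1$, so the component of $\lambda_{t_k-1}$ in that block minimizes the block's function. By (13), (19) and (21), this component has norm $\mathcal O(\sqrt\zeta\,\rho)$. ∎

In both of the following proofs, we add to $g^\circ$ a $1$-regular function of the probe coordinate $\chi$ whose derivative at $\chi_t$ is $\varphi_t$. Lemma 6(c) turns the sum into an instance with $L=2(7K+1)$ and $x_t^*=-g_t$. Put $G_*=G_K/\log N$.

**Proof of the lower bound in Theorem 3.** Take $K=1$. Since $w+\sigma_1=2$, condition (11) reads $\sigma<(3-\nu)/2$. We can therefore choose $w$ and $a$ with $\sigma$ arbitrarily close to
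$$\min\{3(1-\nu),\,(3-\nu)/2\}=2-p_{\rm out}.$$

Define $N$ by $T=N^{1+11\varepsilon/10}$, and let $T'=\lceil T/2\rceil$. Set $\varphi_t=-G_*$ for $t<T'$ and $\varphi_t=H$ for $t\ge T'$. Since $w+\sigma>2$, Proposition 9 applies for small $\varepsilon$, and $G_*=o(H)$. It gives $A_{t_1}/A_T=\zeta^{1/5}N^{o(1)}$.

For $t\ge t_1$, the momentum in the probe coordinate is at least
$$\Omega\big(G_*\eta_{t_1-1}A_{t_1}^2\big)-A_T^2HN^{-\sigma+o(1)}=A_T\big(\zeta^{1/5}N^{o(1)}-\zeta^{1/4}N^{o(1)}\big).$$
By (2), $\chi_t$ is nondecreasing, and its increments from time $T'-1$ on are at least $\zeta^{1/4}/T$.

Let the probe function have derivative $-G_*$ up to $\chi_{T'-1}$, derivative $H$ from $\chi_{T'}$ on, and linear derivative in between. Since $\sigma-2<-\frac{1+\nu}2<-\nu$, we have $2H\le(\zeta^{1/4}/T)^\nu$ for small $\varepsilon$. The function is therefore $1$-regular. Its minimizer lies in $[\chi_{T'-1},\chi_{T'}]$. By (12) and properties 1 and 2, it is of order $1/\log N$. In particular, $\|\lambda_\star\|\le R$ for large $N$.

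We now bound the three errors from below.

- The probe coordinate of $\hat\lambda_T$ is $\chi_{T-1}-\eta_{T-1}H\ge\chi_{T'}+\zeta^{1/4}/3$. The dual residual is thus at least $H\zeta^{1/4}/3$.
- The probe coordinate of $\bar g_T=-\bar x_T$ is at least $H(1-A_{T'}/A_T)-G_*\ge H/3$. So is the feasibility gap.
- Lemma 7 and property 3 give $\|\bar g_T\|\le H\zeta^{-1/4}N^{o(1)}$. By (3),
$$f(\bar x_T)-f_\star\ge\Omega(H/\log N)-\|\bar g_T\|\,\mathcal O(\sqrt{\zeta\log N})=\Omega(H/\log N).$$

All three errors are at least $T^{\sigma-2-\mathcal O(\varepsilon)}$. Let $\varepsilon\to0$ and then $\sigma\to2-p_{\rm out}$. ∎

**Proof of the lower bound in Theorem 4.** As $w$ and $a$ vary, the ratio $\sigma/w$ takes every value in $\big(0,\frac{6(1-\nu)}{1+3\nu}\big)$. Choose it slightly below
$$\min\Big\{\frac{6(1-\nu)}{1+3\nu},\ \frac{3-\nu}{1+\nu}\Big\}=\frac2{p_{\rm best}}-1.$$
Then $\sigma<\frac{3-\nu}4(w+\sigma)$. The difference $\sigma_{k+1}-\frac{3-\nu}4(w+\sigma_k)$ increases with $k$. At $k=K$ it tends to $\sigma-\frac{3-\nu}4(w+\sigma)<0$ as $K\to\infty$. Hence (11) holds for a large enough fixed $K$.

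Define $N$ by $T=N^{(w+\sigma)/2}$, and set $\varphi_t=-G_*$ for all $t$. Proposition 9 applies for small $\varepsilon$. By property 1, every dual iterate has its probe coordinate in $[0,G_*W_T]$, and $G_*W_T=o(1)$. We may therefore use the probe function
$$\chi\mapsto-G_*\chi+\frac1{1+\nu}\,(\chi-R/2)_+^{1+\nu}.$$
Its minimizer is $R/2+o(1)$, so $\|\lambda_\star\|\le R$ for large $N$.

Every convex combination of the dual iterates has dual residual at least $G_*R/4$. Every oracle output has probe coordinate $G_*$, so every convex combination of the outputs has feasibility gap at least $G_*$. Finally,
$$G_*=T^{-2/(1+\sigma/w)-\mathcal O(K\varepsilon)}.$$
Let $\varepsilon\to0$ and then $\sigma/w\to2/p_{\rm best}-1$. ∎
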